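# Koopman Bounds Without a Reproducing Kernel: The Brownian Factor in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based generalization bounds pull a terminal map back through the layers of a network inside a reproducing kernel Hilbert space (RKHS). On the line, the Brownian kernel gives such a bound in terms of first derivatives alone. In dimension $d\ge2$, first-order energy does not control point values, and the analogous complexity factor has served only as a heuristic. We determine what first-order information does control. For all invertible feature maps of conformal distortion at most $A$, followed by a Sobolev terminal map, the worst-case Rademacher complexity has order $\sqrt{A\log(en/A)/n}$ in the plane and $(A/n)^{1/d}$ for $d\ge3$. In the plane a linear layer contributes $\|\mathbf W\|/|\det\mathbf W|^{1/2}$, and Leaky ReLU is admissible. No bound on depth, weight norms, biases or inputs is needed. The planar result follows from a theorem valid for every $d\ge2$: the Sobolev Koopman bound extends to the excluded exponent $d/2$, at a necessary cost of the square root of a logarithm. We also derive a sharp multitask bound and an Ajtai–Komlós–Tusnády estimate that is uniform over quasiconformal changes of coordinates.

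## 1 Introduction

Each layer of a network acts on functions by composition. Hashimoto et al. (2024) bounded Rademacher complexity by multiplying the norms of these Koopman operators on a Sobolev space $H^s(\mathbb R^d)$. Their argument uses the reproducing property, so it requires $s>d/2$ and correspondingly smooth activations.

Mohammadigohari, Borsani and Di Fatta (2026), cited below as MBD, extended this analysis to several outputs. They also proved a Brownian/Cameron–Martin bound that involves only first derivatives of the layers. That theorem is one-dimensional. Their experiments use the multidimensional proxy $\prod_l\|\mathbf W_l\|/\det(I+\mathbf W_l^\top\mathbf W_l)^{1/4}$, a stabilized form of

$$\prod_l\frac{\|\mathbf W_l\|}{|\det\mathbf W_l|^{1/2}}.\tag{1}$$

Each factor in (1) is a Koopman norm for the energy $\int|\nabla f|^2$. This suggests a question. *Does a first-order Koopman factor control generalization when $d\ge2$, where the energy has no reproducing kernel?*

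**A conformal perspective.** The energy alone cannot answer the question, since functions of arbitrarily small energy interpolate any labels. Invertibility supplies the missing information. A homeomorphism maps a ball into the convex hull of the image of its boundary, so point values are constrained by values on spheres. In the plane, $\|\mathbf W\|^2/|\det\mathbf W|$ is the quasiconformal distortion of $\mathbf W$, and this is the quantity that governs capacity.

**Overview of results.** Let $A$ bound the quantity in the first column. The following rates hold on every sample. Each is attained, up to constants, for every $A$ between a fixed constant and $n$.

| Controlled quantity | Dimension | Rademacher complexity |
|---|---|---|
| Squared Koopman norm of order $d/2$ | $d\ge2$ | $\sqrt{A\log(en/A)/n}$ |
| Conformal distortion | $d=2$ | $\sqrt{A\log(en/A)/n}$ |
| Conformal distortion | $d\ge3$ | $(A/n)^{1/d}$ |

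**Our contributions.**

- **The critical exponent.** We prove a Koopman bound at order $d/2$, where the function space is not an RKHS (Theorem 1).
- **The Brownian regime.** We prove a scale-invariant first-order bound in every dimension. In the plane its weight factor is exactly (1) (Theorem 2).
- **Sharpness.** Two-layer networks with one fixed activation attain each rate (Theorem 3).
- **Shared feature maps.** For bounded features and smooth terminal maps, the cost of distortion is paid once across all tasks (Theorem 4).

## 2 Related Works

**Operator-theoretic approaches.** Hashimoto et al. (2025) remove the smoothness requirement by working in $L^2$. Their bound concerns a mollified network, and its constant diverges as the mollification is removed. Mohammadigohari and Mücke (2026) treat multidimensional Brownian terminal maps through the threshold sets of the representation, with explicit rates in terms of VC dimension. That dimension is infinite for the full classes considered here.

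**Empirical measures.** Ajtai, Komlós and Tusnády (1984) found the rate $\sqrt{\log n/n}$ for Lipschitz functions under the uniform law on a square. Talagrand extended the upper bound to all laws on the square; see Bobkov and Ledoux (2021). Kloeckner (2020) treats smoother test functions. In these results the test functions share a modulus of continuity. Ours do not, because the feature map may magnify any part of the input space by any amount.

**Methods.** Estimating a monotone map through its oscillation on spheres is a classical device of Lebesgue and Gehring; see Iwaniec and Martin (2001). We combine it with the heavy paths of Sleator and Tarjan (1983) and a stopping rule of Calderón–Zygmund type. Our grouping of the sample resembles the ring partitions of Cohen et al. (1999). The lower bound stores many functions in one activation, an idea of Maiorov and Pinkus (1999).

## 3 Preliminaries

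### 3.1 Notations

Fix $d\ge2$ and $s>d/2$. Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $d$ and $s$. With the unitary Fourier transform, put

$$\|h\|_{H^s}^2=\int(1+|\omega|^2)^s|\widehat h|^2,\qquad [h]^2=\int|\omega|^d|\widehat h|^2 .$$

Let $\mathbf M\succ0$ be an $m\times m$ task matrix. For $g:\mathbb R^d\to\mathbb R^m$, let $\|g\|_{H^s_{\mathbf M}}=\|\mathbf M^{-1/2}g\|_{H^s}$. This is the RKHS norm of the separable Sobolev kernel $k_s\mathbf M$. For $0<t\le1$, define the increasing concave functions

$$\mathsf r_2(t)=\sqrt{t\log(e/t)},\qquad \mathsf r_d(t)=t^{1/d}\quad(d\ge3).$$

### 3.2 Vector-valued Rademacher complexity

For a sample $x_1,\dots,x_n\in\mathbb R^d$ and independent uniform vectors $\boldsymbol\varepsilon_i\in\{\pm1\}^m$, let

$$\widehat{\mathfrak R}_n^m(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\langle\boldsymbol\varepsilon_i,f(x_i)\rangle\Big|.$$

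### 3.3 Koopman representation of invertible networks

A *feature map* is a homeomorphism $\phi$ of $\mathbb R^d$ onto itself. Its Koopman operator is $\mathcal K_\phi h=h\circ\phi$. For a family $\Phi$ of feature maps, set

$$\mathcal F(\Phi)=\{g\circ\phi:\ \phi\in\Phi,\ \|g\|_{H^s_{\mathbf M}}\le B\}.$$

Invertible networks correspond to

$$\phi=\mathbf b_L\circ\mathbf W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ\mathbf b_1\circ\mathbf W_1,\tag{2}$$

with invertible matrices $\mathbf W_l$, translations $\mathbf b_l$, and bi-Lipschitz activations $\sigma_l:\mathbb R^d\to\mathbb R^d$. The depth and the activations may vary within $\Phi$.

**Definition 1.** The *critical Koopman norm* of $\phi$ is

$$\Lambda(\phi)=\sup\{[h\circ\phi]:\ h\in C_c^\infty,\ \|h\|_{H^{d/2}}\le1\}.$$

For $\phi\in W^{1,d}_{\rm loc}$, the *distortion* $K(\phi)$ is the least $K$ such that $\|D\phi\|^d\le K|\det D\phi|$ almost everywhere.

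The chain rule and the area formula give

$$\int|\nabla(h\circ\phi)|^d\le K(\phi)\int|\nabla h|^d,\qquad h\in C_c^\infty.\tag{3}$$

In particular, $\Lambda(\phi)^2\le K(\phi)$ when $d=2$.

## 4 Koopman Formulation at the Critical Sobolev Exponent

The terminal map ranges over the same RKHS ball as in the Sobolev theorem of MBD. The layers are now measured at order $d/2$.

**Theorem 1.** *Let $1\le A\le n$, and suppose that $\Lambda(\phi)^2\le A$ for all $\phi\in\Phi$. Then, on every sample,*

$$\widehat{\mathfrak R}_n^m(\mathcal F(\Phi))\lesssim B\sqrt{\operatorname{Tr}\mathbf M}\;\sqrt{\frac{A\log(en/A)}{n}}.$$

Translations are isometries of $H^{d/2}$, and Fourier scaling bounds the linear layers. This gives the layerwise form.

**Corollary 1.** *Theorem 1 applies to all networks (2) satisfying*

$$\prod_{l=1}^L\frac{\max\{1,\|\mathbf W_l\|\}^{d/2}}{|\det\mathbf W_l|^{1/2}}\prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|_{H^{d/2}\to H^{d/2}}\le\sqrt A.\tag{4}$$

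**Remark 1** (Injectivity is not enough). Consider the embeddings $\phi(x)=(x,u(x))$ of $\mathbb R^2$ in $\mathbb R^3$. Here $u$ is smooth, $|u|\le1$, $\|\nabla u\|_2\le1$, and $u$ is supported in the unit disc. The trace and embedding theorems give $[h\circ\phi]\lesssim\|h\|_{H^3(\mathbb R^3)}$. Points have zero capacity, so $u$ can take arbitrary signs at finitely many points of the disc. The complexity therefore does not tend to zero. For homeomorphisms of the plane and terminal maps in $H^3$, the same operator bound is all that Appendix B.2 uses.

## 5 Koopman Formulation in the Multidimensional Brownian Regime

We now assume only first-order information about the layers.

**Theorem 2.** *Let $1\le A\le n$, and suppose that $K(\phi)\le A$ for all $\phi\in\Phi$. Then, on every sample,*

$$\widehat{\mathfrak R}_n^m(\mathcal F(\Phi))\lesssim B\sqrt{\operatorname{Tr}\mathbf M}\;\mathsf r_d(A/n).$$

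Distortion is submultiplicative. A coordinatewise activation satisfies $K(\sigma)\le(\|\sigma'\|_\infty\|(\sigma^{-1})'\|_\infty)^{d-1}$.

**Corollary 2.** *Theorem 2 applies to all networks (2) satisfying*

$$\prod_{l=1}^L\frac{\|\mathbf W_l\|^d}{|\det\mathbf W_l|}\prod_{l=1}^{L-1}K(\sigma_l)\le A.\tag{5}$$

*In particular, let $d=2$ and $1\le\beta\le\sqrt n$. The networks with coordinatewise activations and*

$$\prod_{l=1}^L\frac{\|\mathbf W_l\|}{|\det\mathbf W_l|^{1/2}}\prod_{l=1}^{L-1}\|\sigma_l'\|_\infty^{1/2}\|(\sigma_l^{-1})'\|_\infty^{1/2}\le\beta$$

*have complexity $\lesssim B\beta\sqrt{\operatorname{Tr}(\mathbf M)\log(en/\beta^2)/n}$.*

**Remark 2.** Condition (5) is unchanged when any weight matrix is multiplied by a nonzero scalar. For a $2\times2$ matrix with singular values at least one, the stabilized factor of MBD is within a factor $\sqrt2$ of the one in Corollary 2.

The theorem also has a consequence for optimal transport. Write $\mathcal W_1$ for the Wasserstein distance and $\phi_\#$ for the pushforward.

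**Corollary 3.** *Let $\mu$ be a compactly supported law on $\mathbb R^d$ that is not a point mass. Let $\mu_n$ be the empirical measure of $n$ independent draws. For $1\le A\le n$,*

$$\mathbb E\sup_{K(\phi)\le A}\frac{\mathcal W_1(\phi_\#\mu_n,\phi_\#\mu)}{\operatorname{diam}\phi(\operatorname{supp}\mu)}\lesssim\mathsf r_d(A/n).$$

Thus the classical matching rates persist when the coordinates are chosen after seeing the sample.

## 6 Sharpness and Shared Feature Maps

In this section and the appendices, the *critical regime* means the hypothesis of Theorem 1, with $\mathsf r=\mathsf r_2$. The *first-order regime* means that of Theorem 2, with $\mathsf r=\mathsf r_d$.

### 6.1 Lower bound

**Theorem 3.** *In each regime there are a constant $A_0=A_0(d)$, a smooth bi-Lipschitz activation $\sigma$, and a terminal map $g$ with $\|g\|_{H^s_{\mathbf M}}\le B$, with the following property. For all $A_0\le A\le n$, there are a sample and a family $\Phi$ of two-layer networks with activation $\sigma$ such that*

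$$\widehat{\mathfrak R}_n^m(\{g\circ\phi:\phi\in\Phi\})\gtrsim B\sqrt{\|\mathbf M\|}\;\mathsf r(A/n).$$

*The networks satisfy (4) in the critical regime and (5) in the first-order regime. They differ only in their biases, and they map the sample into $[0,1]^d$. For $A=A_0$ both weight matrices are the identity.*

**Remark 3.** For $d\ge3$, no factor depending only on the weights and on first-derivative bounds for the activations and their inverses can give the rate $n^{-1/2}$, even up to logarithms. For every $d\ge2$ and $A\ge A_0$, the full classes of Theorems 1 and 2 lie in no ball of an RKHS with bounded kernel, since such a ball has complexity $O(n^{-1/2})$.

### 6.2 Multitask bound

**Theorem 4.** *In either regime, suppose also that $s>d/2+1$ and that every $\phi\in\Phi$ maps the sample into $[0,1]^d$. Then*

$$\widehat{\mathfrak R}_n^m(\mathcal F(\Phi))\lesssim B\Big(\sqrt{\operatorname{Tr}(\mathbf M)/n}+\sqrt{\|\mathbf M\|}\;\mathsf r(A/n)\Big).$$

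*The reverse inequality holds for the families and samples of Theorem 3.*

## 7 Limitations

The constants grow rapidly with $d$ and diverge as the terminal smoothness $s$ decreases to $d/2$. All layers must be square. The activation in Theorem 3 is specially constructed and is not coordinatewise. For a standard activation at fixed depth, parameter counting can give a smaller bound. Outside the setting of Theorem 4, the upper and lower bounds agree in $n$ and $A$, but their task factors are $\operatorname{Tr}\mathbf M$ and $\|\mathbf M\|$.

## 8 Conclusion

For invertible networks, a maximum principle can replace the reproducing property at the critical exponent. The first-order factor (1) is critical in the plane, where it controls generalization up to a sharp logarithm. In higher dimensions, first-order control gives the factor $\|\mathbf W\|/|\det\mathbf W|^{1/d}$ and the rate $n^{-1/d}$.

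## A Additional Notations

Throughout, $\xi_1,\dots,\xi_n$ are independent centered variables of variance one. We write $\operatorname{osc}_EF=\operatorname{diam}F(E)$, and $\operatorname{avg}_E$ for the mean over $E$.

*Cubes.* A half-open dyadic cube $Q$ has side $\ell_Q$, center $c_Q$ and parent $\widehat Q$. Let $\Sigma_Q(t)$ be the sphere with center $c_Q$ and radius $t\sqrt d\,\ell_Q$. It encloses $Q$ when $t\ge1/2$. Let $B_Q$ and $Q^*$ be the closed balls bounded by $\Sigma_Q(1)$ and $\Sigma_Q(2)$. Then $B_Q\subset B_{\widehat Q}$ and $Q^*\subset\widehat Q^*$. For smooth $h$, put

$$|h|_Q=\max_{|\alpha|\le d}\ \ell_Q^{|\alpha|}\sup_{Q^*}|\partial^\alpha h|.$$

For $Q\subseteq P$,

$$|h|_Q\le|h|_P,\qquad |h-h(c_Q)|_Q\lesssim(\ell_Q/\ell_P)\,|h|_P.\tag{6}$$

*Smoothing.* Fix a real radial Schwartz function $\varphi$ whose convolution multiplier equals $1$ on $\{|\omega|\le1\}$ and $0$ on $\{|\omega|\ge2\}$. For a continuous compactly supported $F$, let $F_Q=F*\big(\ell_Q^{-d}\varphi(\cdot/\ell_Q)\big)$, and define

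$$a_Q=|F_Q-F_{\widehat Q}|_Q,\qquad b_Q=\int_{1/2}^2\sup_{\Sigma_Q(t)}|F-F_Q|\,dt.$$

*Admissible pairs.* Let $F\in C_c(\mathbb R^d,\mathbb R^{2d+1})$ have first coordinate $f$. The pair $(f,F)$ is *admissible* if there are numbers $\iota_Q\in\{0,1\}$ with the following properties.

- **(A1)** We have $\iota_Q\ge\iota_{\widehat Q}$. For each $x$, $\iota_Q=1$ for all sufficiently small $Q\ni x$.
- **(A2)** For each $Q$ and $z\in Q$, the inequality
$$\sup_{\Sigma_Q(t)}|f-\iota_Qf(z)|\le4\operatorname{osc}_{\Sigma_Q(t)}F$$
holds either for all $t\in[1/2,1]$ or for all $t\in[1,2]$.

*Trees.* Let $X$ be a set of $N\ge1$ distinct sample points in a dyadic cube $R$. Its tree $\mathcal T$ consists of the dyadic cubes $Q\subseteq R$ that meet $X$. Put $n_Q=|X\cap Q|$ and $S_Q=\sum_{x_i\in X\cap Q}\xi_i$.

For each cube of $\mathcal T$, choose one child containing the most points and call it *heavy*. Its other children in $\mathcal T$ are *light*. A light cube contains at most half of its parent's points, so each point lies in at most $\log_2N$ light cubes.

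Following heavy children from $R$ and from each light cube partitions $\mathcal T$ into *heavy paths*. The path through $Q$ shrinks to a point $z_Q\in X\cap Q$. For any chain $\pi$ of nested cubes in $\mathcal T$ with largest member $Q_0$, Doob's inequality gives

$$Y_\pi:=\sup_{Q\in\pi}|S_Q|,\qquad\mathbb EY_\pi^2\le4n_{Q_0}.\tag{7}$$

## B Proofs

The auxiliary Lemmas C1–C5 are proved in Appendix C.

### B.1 Reduction to smooth scalar terminal maps

In either regime we may enlarge $\Phi$ to the family of all feature maps satisfying the hypothesis. Define

$$Z_s=\sup\Big\{\Big|\sum_i\xi_ih(\phi(x_i))\Big|:\ \phi\in\Phi,\ \|h\|_{H^s}\le1\Big\}.$$

We will prove

$$(\mathbb EZ_s^2)^{1/2}\lesssim n\,\mathsf r(A/n).\tag{8}$$

*Several outputs.* Let $(\lambda_a,v_a)$ be orthonormal eigenpairs of $\mathbf M$. Write $g=\sum_a\sqrt{\lambda_a}\,g_av_a$, so that $\sum_a\|g_a\|_{H^s}^2\le B^2$. Let $Z^{(a)}$ be $Z_s$ with $\xi_i=\langle\boldsymbol\varepsilon_i,v_a\rangle$. Then

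$$n\,\widehat{\mathfrak R}_n^m(\mathcal F(\Phi))\overset{(a)}{\le}B\,\mathbb E\Big(\sum_a\lambda_a(Z^{(a)})^2\Big)^{1/2}\overset{(b)}{\lesssim}B\sqrt{\operatorname{Tr}\mathbf M}\;n\,\mathsf r(A/n),$$

where (a) is Cauchy–Schwarz and (b) uses Jensen's inequality and (8). Thus (8) implies Theorems 1 and 2.

*Smoothness.* The family $\Phi$ is stable under $\phi\mapsto\lambda\phi$ for $\lambda\ge1$. Indeed, $K(\lambda\phi)=K(\phi)$ and $\|h(\lambda\,\cdot)\|_{H^{d/2}}\le\|h\|_{H^{d/2}}$.

Split $h=\sum_{k\ge0}h_k$ by restricting $\widehat h$ to $\{|\omega|\le1\}$ and to the annuli $\{2^{k-1}<|\omega|\le2^k\}$. The function $\widetilde h_k=h_k(2^{-k}\cdot)$ has spectrum in the unit ball, so

$$\|\widetilde h_k\|_{H^{d+1}}\lesssim2^{kd/2}\|h_k\|_2\lesssim2^{-k(s-d/2)}\|h\|_{H^s}.$$

Since $h_k\circ\phi=\widetilde h_k\circ(2^k\phi)$, we obtain $Z_s\lesssim Z_{d+1}$. By density, it suffices to treat $h\in C_c^\infty$ with $\|h\|_{H^{d+1}}\le1$.

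Lemma C1 then provides $G$ with $\|G\|_{H^{d+1}}\lesssim1$ such that $(f,F)=(h\circ\phi,G\circ\phi)$ is admissible. Sobolev embedding, Definition 1 and (3) give

$$\|F\|_\infty\lesssim1,\qquad\text{and}\qquad [F]^2\lesssim A\ \ \text{(critical)}\quad\text{or}\quad\int\|DF\|^d\lesssim A\ \ \text{(first-order)}.\tag{9}$$

*The sample.* The variable $Z_{d+1}$ is lower semicontinuous in the sample. By Fatou's lemma we may assume that the points are distinct. The family $\Phi$ is also stable under translations of the input, so we may assume that all points lie in one dyadic cube $R_0$.

### B.2 Proof of Theorem 1

Put $\theta=n/A\ge1$. While more than $\theta$ points remain, choose a minimal dyadic cube $R\subseteq R_0$ containing more than $\theta$ remaining points. Remove these points as a group with root $R$. Any final leftover points form a group with root $R_0$.

There are at most $A+1$ groups. By minimality, each has at most $2^d\theta$ points. Their trees are disjoint, because no cube in a group's tree contains a point of a later group.

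Apply Lemma C3 to each group $X$. This gives

$$\Big|\sum_i\xi_if(x_i)\Big|\overset{(a)}{\lesssim}\Big(\sum_XZ_X^2\Big)^{1/2}\Big((A+1)\|F\|_\infty^2+\sum_Q(a_Q^2+b_Q^2)\Big)^{1/2}\overset{(b)}{\lesssim}\sqrt A\,\Big(\sum_XZ_X^2\Big)^{1/2},$$

where (a) uses Cauchy–Schwarz and the disjointness of the trees, and (b) uses Lemma C2 and (9). The right side depends on neither $h$ nor $\phi$. Since $\sum_X\mathbb EZ_X^2\lesssim n\log(e\theta)$, estimate (8) follows. ∎

### B.3 Proof of Theorem 2

For $d=2$ the claim follows from Theorem 1 and (3). Let $d\ge3$, and use the tree of the whole sample with root $R_0$.

Put $u_Q=\iota_Qf(z_Q)$, and $\Delta_Q=u_Q-u_{\widehat Q}$ for $Q\ne R_0$. By (A1), $u_Q=f(x_i)$ for all sufficiently small $Q\ni x_i$. Hence

$$\sum_i\xi_if(x_i)=u_{R_0}S_{R_0}+\sum_{Q\in\mathcal T\setminus\{R_0\}}\Delta_QS_Q.\tag{10}$$

*Size of the increments.* Let $p=d-1/2$ and $H=(\mathcal M\|DF\|^p)^{1/p}$, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator. Since $p<d$, the maximal theorem and (9) give $\int H^d\lesssim A$.

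Since $p>d-1$, Morrey's inequality on spheres gives, for almost every $t\in[1/2,2]$,

$$\operatorname{osc}_{\Sigma_Q(t)}F\lesssim\ell_Q\big(\operatorname{avg}_{\Sigma_Q(t)}\|DF\|^p\big)^{1/p}.$$

Integrating (A2) in $t$ bounds the mean of $|f-u_Q|$ on a shell occupying a fixed fraction of $Q^*$. Poincaré's inequality extends the bound to all of $Q^*$:

$$\operatorname{avg}_{Q^*}|f-u_Q|\lesssim\ell_Q\big(\operatorname{avg}_{Q^*}\|DF\|^p\big)^{1/p}\le\ell_Q\inf_QH.$$

Apply this to $Q$ and $\widehat Q$, and use $Q^*\subset\widehat Q^*$. We obtain

$$|\Delta_Q|^d\lesssim\int_QH^d.\tag{11}$$

*Summation.* For $k\ge0$ let $\mathcal T_k=\{Q\in\mathcal T:2^k\le n_Q<2^{k+1}\}$. Two nested cubes of $\mathcal T_k$ lie on the same heavy path. Thus $\mathcal T_k$ splits into segments of heavy paths, and cubes from different segments are disjoint. There are at most $n2^{-k}$ segments.

On a segment $\pi$, at most two increments are nonzero: one at a light cube, and one where $\iota$ changes. Let $\delta_\pi$ be the largest absolute increment on $\pi$. Disjointness, (11) and (7) give

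$$\sum_\pi\delta_\pi^d\lesssim A,\qquad\sum_\pi\mathbb EY_\pi^2\le4n.$$

By Hölder's inequality, the contribution of $\mathcal T_k$ to the last sum in (10) is at most

$$2\sum_\pi\delta_\pi Y_\pi\lesssim A^{1/d}(n2^{-k})^{1/2-1/d}\Big(\sum_\pi Y_\pi^2\Big)^{1/2}.$$

The right side is independent of $h$ and $\phi$. Its $L^2$ norm is $\lesssim A^{1/d}n^{1-1/d}2^{-k(1/2-1/d)}$, which is summable in $k$ because $d\ge3$. The root term contributes $O(\sqrt n)$. This proves (8). ∎

### B.4 Proof of Corollary 3

The ratio is at most one, so we may assume $3^dA\le n$. After composing $\phi$ with a similarity, the set $\phi(\operatorname{supp}\mu)$ has diameter one and contains $0$. By Kantorovich duality, it suffices to test against smooth $1$-Lipschitz functions $u$ with $u(0)=0$.

The feature map $\psi=\mathrm{id}+\frac12ue_1$ satisfies $K(\psi)\le3^d$. Fix $h\in C_c^\infty$ with $h(y)=y_1$ for $|y|\le2$. On $\operatorname{supp}\mu$,

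$$u\circ\phi=2(h\circ\psi\circ\phi-h\circ\phi).$$

Symmetrization and (8), with $3^dA$ in place of $A$, finish the proof. ∎

### B.5 Proof of Theorem 3

Let $V=C_c^\infty((0,1)^d)$. In the critical regime with $d\ge3$, give $V$ the Bessel-potential norm $\|u\|_V=\|u\|_{H^{d/2,4d}}$, of order $d/2$ in $L^{4d}$. In the other cases let $\|u\|_V=\|\nabla u\|_\infty$. By Sobolev embedding, $\|\nabla u\|_\infty\lesssim\|u\|_V$ in every case. Fix $\eta=\eta(d)>0$ such that $\|u\|_V\le\eta$ implies $\|\nabla u\|_\infty\le1/2$.

*The activation.* Choose a countable subset of $\{\|u\|_V\le\eta\}$ that is dense in it for the uniform norm. Let $(u_j)_{j\ge0}$ be a sequence in this subset in which every finite list of its elements occurs as a consecutive block. Put

$$U(x)=\sum_{j\ge0}u_j(x-je_1),\qquad\sigma(x)=x+U(x)e_2.$$

The map $\sigma$ is smooth and bi-Lipschitz, and it preserves every unit lattice cube. Let $A_0=K(\sigma)$ in the first-order regime. In the critical regime let $A_0=\|\mathcal K_\sigma\|^2_{H^{d/2}\to H^{d/2}}$, which is finite by Lemma C5. In both cases $A_0\ge1$.

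*The networks.* Set $k=\lfloor A/A_0\rfloor$, $N=\lfloor n/k\rfloor$ and $\mathbf W=\operatorname{diag}(1/k,1,\dots,1)$. Let $\Phi$ consist of the maps

$$\phi_j(x)=\mathbf W\big(\sigma(x+je_1)-je_1\big),\qquad j\ge0.$$

Since $\|\mathbf W\|=1$ and $\det\mathbf W=1/k$, these satisfy (4) or (5), as required. They map the box $[0,k]\times[0,1]^{d-1}$ onto $[0,1]^d$.

In each of the $k$ unit cubes of this box, place a translate of the $N$ points of Lemma C4. Put the remaining points anywhere in the box. Fix $h\in C_c^\infty$ with $h(y)=y_2$ on $[0,1]^d$. Let $v$ be a unit top eigenvector of $\mathbf M$, and put $g=B\sqrt{\|\mathbf M\|}\,hv/\|h\|_{H^s}$.

*The estimate.* The variables $\langle\boldsymbol\varepsilon_i,v\rangle$ are symmetric, and their mean absolute value is at least $2^{-1/2}$ by Khintchine's inequality. By Jensen's inequality we may replace them by independent signs $\epsilon_i$, at the cost of this factor, and discard the remaining points.

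On the box, $h(\phi_j(x))=x_2+U(x+je_1)$. The first term does not depend on $j$ and contributes zero in expectation. By the choice of $(u_j)$, the supremum over $j$ optimizes the second term separately in each of the $k$ cubes. Lemma C4 therefore gives

$$\mathbb E\sup_j\sum_i\epsilon_ih(\phi_j(x_i))\gtrsim kN\,\mathsf r(1/N)\gtrsim n\,\mathsf r(A/n).\qquad∎$$

### B.6 Proof of Theorem 4

For a subset $T$ of a Euclidean space, write $\mathsf G(T)=\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$, with $\gamma$ standard Gaussian. Maurer (2016, Theorem 2) proved that, for a finite set $Y$, a finite class $\mathcal G$ of maps on $Y$, and $y_0\in Y$,

$$\mathsf G(\mathcal G(Y))\lesssim\operatorname{Lip}(\mathcal G)\,\mathsf G(Y)+\operatorname{diam}(Y)\,\mathsf R(\mathcal G)+\mathsf G(\mathcal G(y_0)).$$

Here $\mathsf R(\mathcal G)=\sup_{y\ne y'}\mathsf G(\{g(y)-g(y'):g\in\mathcal G\})/|y-y'|$. Exhaustion by finite subsets extends the inequality to the sets below.

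Take $Y=\{(\phi(x_i))_i:\phi\in\Phi\}\subset[0,1]^{nd}$, and let $\mathcal G$ apply a terminal map to each of the $n$ points. Then $\operatorname{diam}Y\le\sqrt{nd}$. Apply (8) with Gaussian $\xi_i$ to test functions that equal the coordinates on the cube. This gives $\mathsf G(Y)\lesssim n\,\mathsf r(A/n)$.

Since $s>d/2+1$, the map $y\mapsto k_s(\cdot,y)$ is Lipschitz into $H^s$. The reproducing property and Jensen's inequality yield

$$\operatorname{Lip}(\mathcal G)\lesssim B\sqrt{\|\mathbf M\|},\qquad\mathsf R(\mathcal G)\lesssim B\sqrt{\operatorname{Tr}\mathbf M},\qquad\mathsf G(\mathcal G(y_0))\lesssim B\sqrt{n\operatorname{Tr}\mathbf M}.$$

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, which proves the upper bound.

For the lower bound, Theorem 3 supplies the second term. Terminal maps that are constant on the cube give complexity $\gtrsim(B/n)\,\mathbb E|\mathbf M^{1/2}\sum_i\boldsymbol\varepsilon_i|$. By the Kahane–Khintchine inequality, this is $\gtrsim B\sqrt{\operatorname{Tr}(\mathbf M)/n}$. ∎

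## C Internal Lemmas

**Lemma C1** (Maximum principle). *For each $h\in C_c^\infty(\mathbb R^d)$ there is $G\in C_c^\infty(\mathbb R^d,\mathbb R^{2d+1})$ with $\|G\|_{H^{d+1}}\lesssim\|h\|_{H^{d+1}}$ such that $(h\circ\phi,G\circ\phi)$ is admissible for every feature map $\phi$.*

*Proof.* For $\nu\in\mathbb Z^d$, let $w_\nu$ be the supremum of $|h|+|\nabla h|$ on $\nu+[-1,2]^d$. Fix a nonnegative $\chi\in C_c^\infty$ equal to one on $[0,1]^d$, and put $\rho=\sum_\nu w_\nu\chi(\cdot-\nu)$. Then $|h|+|\nabla h|\le\rho(y)$ on the closed unit ball around $y$. Bounded overlap and the local Sobolev embedding give $\|\rho\|_{H^{d+1}}^2\lesssim\sum_\nu w_\nu^2\lesssim\|h\|_{H^{d+1}}^2$.

Identifying $\mathbb C$ with $\mathbb R^2$, set

$$G(y)=\big(h(y),\rho(y)e^{\mathrm iy_1},\dots,\rho(y)e^{\mathrm iy_d}\big).$$

This map has the required norm. We have $|\rho(y)e^{\mathrm iy_a}-\rho(y')e^{\mathrm iy_a'}|\ge\rho(y)|\sin(y_a-y_a')|$, and hence

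$$|G(y)-G(y')|\ge\tfrac12\rho(y)|y-y'|\qquad\text{for }|y-y'|\le1.\tag{12}$$

Let $\iota_Q=1$ exactly when $\operatorname{diam}\phi(B_Q)\le1$. Property (A1) follows from the nesting of the balls and the continuity of $\phi$.

To prove (A2), put $\Gamma=\phi(\Sigma_Q(t))$. The image of the ball bounded by $\Sigma_Q(t)$ is compact and has boundary $\Gamma$. It therefore lies in the convex hull of $\Gamma$.

Suppose that $\iota_Q=1$ and $t\in[1/2,1]$. Choose $y,y'\in\Gamma$ with $|y-y'|=\operatorname{diam}\Gamma\le1$. The convex hull of $\Gamma$ contains $\phi(z)$, and $|\nabla h|\le\rho(y)$ on it. By (12),

$$\sup_\Gamma|h-h(\phi(z))|\le\rho(y)|y-y'|\le2\operatorname{osc}_\Gamma G.$$

Suppose that $\iota_Q=0$ and $t\in[1,2]$. Then $\Gamma$ is connected and has diameter greater than one. Each $y\in\Gamma$ is therefore at distance exactly $1/2$ from some $y'\in\Gamma$. By (12), $|h(y)|\le\rho(y)\le4\operatorname{osc}_\Gamma G$. □

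**Lemma C2** (Square-summable coefficients). *Let $(f,F)$ be admissible, with $[F]<\infty$. Summing over all dyadic cubes, $\sum_Q(a_Q^2+b_Q^2)\lesssim[F]^2$. Moreover, for $z\in Q\subseteq R$,*

$$|f_Q-\iota_Qf(z)|_Q\lesssim b_Q+\frac{\ell_Q}{\ell_R}\|F\|_\infty+\sum_{Q\subseteq P\subsetneq R}\frac{\ell_Q}{\ell_P}\,a_P.\tag{13}$$

*Proof.* For $\ell_Q=2^{-k}$, the function $F^{(k)}=F_Q-F_{\widehat Q}$ has spectrum in $\{2^{k-1}\le|\omega|\le2^{k+1}\}$. Therefore

$$\sum_{\ell_Q=2^{-k}}a_Q^2\overset{(a)}{\lesssim}2^{kd}\sum_{|\alpha|\le2d}2^{-2k|\alpha|}\|\partial^\alpha F^{(k)}\|_2^2\overset{(b)}{\lesssim}2^{kd}\|F^{(k)}\|_2^2,$$

where (a) uses the rescaled Sobolev embedding on the boundedly overlapping balls $Q^*$, and (b) is Plancherel's theorem. Summing over $k\in\mathbb Z$ gives $\sum_Qa_Q^2\lesssim[F]^2$.

Next, $F-F_Q=\sum_{j\ge1}F^{(k+j)}$ uniformly. The supremum of $|F^{(k+j)}|^2$ on a sphere is at most the sum of $a_P^2$ over the cubes $P$ of side $2^{-j}\ell_Q$ that meet the sphere. Each such $P$ meets $\Sigma_Q(t)$ only for $t$ in an interval of length at most $2^{-j}$. By Cauchy–Schwarz in $t$,

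$$b_Q\lesssim\sum_{j\ge1}2^{-j/2}\Big(\sum_{\ell_P=2^{-j}\ell_Q,\ P\cap Q^*\ne\emptyset}a_P^2\Big)^{1/2}.$$

For fixed $j$, each $P$ occurs for boundedly many $Q$. Minkowski's inequality gives $\sum_Qb_Q^2\lesssim\sum_Pa_P^2$.

For (13), put $\gamma_Q=|F_Q-F_Q(c_Q)|_Q$. We have

$$F_Q=F_R+\sum_{Q\subseteq P\subsetneq R}(F_P-F_{\widehat P}),\qquad|F_R|_R\lesssim\|F\|_\infty.$$

By (6), $\gamma_Q$ is at most a constant times the last two terms of (13).

Let $m(t)=\sup_{\Sigma_Q(t)}|F-F_Q|$. On $\Sigma_Q(t)$ we have $|F-F_Q(c_Q)|\le\gamma_Q+m(t)$. For $t$ in the interval given by (A2), it follows that

$$|f_Q(c_Q)-\iota_Qf(z)|\le9(\gamma_Q+m(t)).$$

Averaging over that interval and adding $\gamma_Q$ proves (13). □

**Lemma C3** (Tree estimate). *Let $X\subset R$ have $N$ points and tree $\mathcal T$. There is a random variable $Z_X\ge0$ with $\mathbb EZ_X^2\lesssim N\log(eN)$ such that, simultaneously for all admissible pairs with $[F]<\infty$,*

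$$\Big|\sum_{x_i\in X}\xi_if(x_i)\Big|\lesssim Z_X\,\mathcal E^{1/2},\qquad\mathcal E:=\|F\|_\infty^2+\sum_{Q\in\mathcal T}(a_Q^2+b_Q^2).$$

*Proof.* The points may be spread over arbitrarily many scales. We construct an expansion of $f$ in which each point meets only $O(\log(eN))$ nonzero terms.

*Step 1: record cubes.* Call $Q\in\mathcal T$ a *record* if $n_Q/\ell_Q\ge n_P/\ell_P$ for every $P\in\mathcal T$ containing $Q$. Let $\mathcal S$ be the set of records; it contains $R$. We claim two properties.

1. Each $P\in\mathcal T$ contains at most $2^j$ records of side $2^{-j}\ell_P$.
2. Each point of $X$ lies in at most $\log_2N$ cubes of $\mathcal T\setminus\mathcal S$.

The first holds because these records are disjoint and each contains at least $2^{-j}n_P$ points.

For the second, let $R=Q_0\supset Q_1\supset\cdots$ be the cubes containing the point. The sequence $j+\log_2n_{Q_j}$ increases by at most one at each step. Its running maximum therefore increases by at most one at a record, and does not increase elsewhere. By step $j$ this maximum has risen from $\log_2N$ to at least $j$. So at least $j-\log_2N$ of $Q_1,\dots,Q_j$ are records.

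*Step 2: the expansion.* Define

$$q_Q=\begin{cases}\iota_Qf(z_Q),&Q\in\mathcal S,\\ f_Q,&Q\in\mathcal T\setminus\mathcal S.\end{cases}$$

Put $\Delta_R=q_R$, and $\Delta_Q=q_Q-q_{\widehat Q}$ for the other cubes of $\mathcal T$. For $x\in X$, every sufficiently small $Q\ni x$ is a record with $z_Q=x$ and $\iota_Q=1$. Hence $f(x)=\sum_{Q\ni x}\Delta_Q(x)$, with finitely many nonzero terms.

Let $e_Q=|q_Q-f_Q|_Q$, which vanishes outside $\mathcal S$. Put $\widetilde a_R=\|F\|_\infty$, and $\widetilde a_P=a_P$ for the other cubes of $\mathcal T$. Inequality (13), Minkowski's inequality and property 1 give

$$\Big(\sum_{Q\in\mathcal S}e_Q^2\Big)^{1/2}\lesssim\Big(\sum_{Q\in\mathcal T}b_Q^2\Big)^{1/2}+\sum_{j\ge0}2^{-j}\,2^{j/2}\Big(\sum_{P\in\mathcal T}\widetilde a_P^2\Big)^{1/2}\lesssim\mathcal E^{1/2}.$$

By (6), $|\Delta_Q|_Q\le a_Q+e_Q+e_{\widehat Q}$ for $Q\ne R$. Also $|\Delta_R|_R\le\|F\|_\infty$. Consequently,

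$$\sum_{Q\in\mathcal T}|\Delta_Q|_Q^2\lesssim\mathcal E.\tag{14}$$

*Step 3: the nonzero terms.* Call $Q\in\mathcal T$ *active* if $Q=R$, if $Q$ is light, or if one of $Q,\widehat Q$ is not a record. This notion depends only on $X$ and $R$. By property 2, each point lies in at most $1+3\log_2N$ active cubes. Therefore

$$\sum_{Q\text{ active}}n_Q\le N(1+3\log_2N).\tag{15}$$

If $Q$ is not active, then $z_Q=z_{\widehat Q}$, and $\Delta_Q$ is the constant $(\iota_Q-\iota_{\widehat Q})f(z_Q)$. By (A1), this constant is nonzero for at most one cube on each heavy path.

*Step 4: the random variable.* Let

$$Z_Q=\sup\Big\{\Big|\sum_{x_i\in X\cap Q}\xi_iw(x_i)\Big|:\ |w|_Q\le1\Big\}.$$

After rescaling $Q^*$ to the unit ball, these functions $w$ lie in a fixed ball of the Sobolev space $H^d$ of that ball. This space is an RKHS with bounded kernel, so $\mathbb EZ_Q^2\lesssim n_Q$. Define

$$Z_X^2=\sum_{Q\text{ active}}Z_Q^2+\sum_{\text{heavy paths }\pi}Y_\pi^2.$$

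Every heavy path starts at an active cube. Thus (7) and (15) give $\mathbb EZ_X^2\lesssim N\log(eN)$.

In the expansion of $\sum_{x_i\in X}\xi_if(x_i)$, an active cube contributes at most $|\Delta_Q|_QZ_Q$. The one possible inactive term on a path $\pi$ contributes at most $|\Delta_Q|_QY_\pi$. Cauchy–Schwarz and (14) complete the proof. □

**Lemma C4** (Rich perturbations). *With $V$ as in Appendix B.5, for every $N\ge1$ there are points $x_1,\dots,x_N\in[1/4,3/4]^d$ such that, for independent uniform signs $\epsilon_i$,*

$$\mathbb E\,\Xi\gtrsim N\,\mathsf r(1/N),\qquad\Xi:=\sup_{\|u\|_V\le1}\sum_i\epsilon_iu(x_i).$$

*Proof.* Adding points cannot decrease $\mathbb E\,\Xi$, and the case $N=1$ is clear. We may therefore assume that $N=J^d$ with $J$ large.

*First-order regime, $d\ge3$.* Take a grid of spacing $1/(2J)$, and place disjoint bumps of height comparable to $1/J$ and sign $\epsilon_i$ at its points. This gives $\Xi\gtrsim N/J=N^{1-1/d}$.

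*Either regime, $d=2$.* For independent uniform points $X_i,X_i'$ in $[1/4,3/4]^2$, Ajtai, Komlós and Tusnády (1984) proved

$$\mathbb E\min_{\tau}\sum_i|X_i-X'_{\tau(i)}|\gtrsim\sqrt{N\log N},$$

where $\tau$ ranges over permutations. By Kantorovich duality and symmetrization, the left side is at most $2\,\mathbb E\sup_u\sum_i\epsilon_iu(X_i)$. The supremum is over $1$-Lipschitz functions vanishing at the center of the square. Fix a realization of $(X_i)$ attaining at least this mean. Multiplying by a fixed cutoff and mollifying places the functions in a fixed ball of $V$, with arbitrarily small changes at the sample points.

*Critical regime, $d\ge3$.* Let $y_i$ enumerate $J^{-1}\{0,\dots,J-1\}^d$, and put $x_i=\frac14\mathbf 1+\frac12y_i$. With $\nu\in\mathbb Z^d$ ranging over $0<|\nu|<J/2$, define

$$\widehat\epsilon_\nu=\sum_i\epsilon_ie^{-2\pi\mathrm i\nu\cdot y_i},\qquad w(y)=\sum_\nu|\nu|^{-d}\,\widehat\epsilon_\nu\,e^{2\pi\mathrm i\nu\cdot y},\qquad\lambda=\sum_\nu|\nu|^{-d}\asymp\log N.$$

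The variables $\widehat\epsilon_\nu$ are orthogonal with variance $N$. Hence $\mathbb E\sum_i\epsilon_iw(y_i)=N\lambda$. At each $y$, the value $(-\Delta)^{d/4}w(y)$ is a real Rademacher sum of variance $(2\pi)^dN\lambda$.

Fix $\chi\in V$ equal to one on $[1/4,3/4]^d$, and let $u(x)=\chi(x)\,w(2x-\frac12\mathbf 1)$. Since $w$ is periodic with mean zero, Khintchine's inequality gives

$$\mathbb E\|u\|_V^2\lesssim\mathbb E\|(-\Delta)^{d/4}w\|^2_{L^{4d}([0,1]^d)}\lesssim N\lambda.$$

It follows that $N\lambda\le\mathbb E(\Xi\,\|u\|_V)\lesssim(\mathbb E\,\Xi^2)^{1/2}\sqrt{N\lambda}$. The Kahane–Khintchine inequality then gives $\mathbb E\,\Xi\gtrsim\sqrt{N\log N}$. □

**Lemma C5** (Boundedness of the activation). *In the critical regime, the activation $\sigma$ of Appendix B.5 has a bounded Koopman operator on $H^{d/2}$.*

*Proof.* Since $\sigma$ is bi-Lipschitz, $\mathcal K_\sigma$ is bounded on $L^2$ and $H^1$. By interpolation it is bounded on $H^{1/2}$. This settles $d=2$.

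Let $d\ge3$ and $1/2\le r\le d/2-1$. Put $p=4d$ and $1/q=1/2-1/p$, so that $H^r\subset L^q$. The Kato–Ponce inequality (Grafakos and Oh, 2014) states that

$$\|vw\|_{H^r}\lesssim\|v\|_\infty\|w\|_{H^r}+\|v\|_{H^{r,p}}\|w\|_{L^q}.$$

Thus each $\partial_au_j$ is a pointwise multiplier of $H^r$, uniformly in $j$.

For a smooth partition of unity $(\chi_\nu)$ by lattice translates of a compactly supported function, $\|w\|_{H^r}^2\asymp\sum_\nu\|\chi_\nu w\|_{H^r}^2$ (Triebel, 1992, Theorem 2.4.7). On the support of each $\chi_\nu$, only boundedly many summands of $U$ are nonzero. Hence the entries of $D\sigma$ are multipliers of $H^r$.

Finally, $\nabla(h\circ\sigma)=D\sigma^\top\big((\nabla h)\circ\sigma\big)$. Boundedness of $\mathcal K_\sigma$ on $H^r$ therefore implies boundedness on $H^{r+1}$. Induction from $r=1/2$ or $r=1$ reaches $d/2$. □
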